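\documentclass[11pt, a4paper]{article}

\usepackage[margin = 1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\hat{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}

\title{Exact Matroid Intersection \\ with $\tO(n+r^{5/3})$ Expected Rank Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
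We study exact matroid intersection in the rank-oracle model. Let $n$ be the size of the ground set and $r$ the maximum size of a common independent set. The best published bounds are $\tO(n\sqrt r)$ queries for the unweighted problem, by Chakrabarty--Lee--Sidford--Singla--Wong~[FOCS'19], and $\tO(nr^{3/4}\log W)$ queries for integer weights up to $W$, by Tu~[ISAAC'22].

We give randomized algorithms that solve these problems with $\tO(n+r^{5/3})$ and $\tO((n+r^{3})\log W)$ expected rank queries, respectively. The first is always correct, and the second has bounded error. The bounds are nearly linear in $n$ for $r\le n^{3/5}$ and $r\le n^{1/3}$. We also obtain a $(1-\eps)$-approximation for the unweighted problem with $\tO(n+r/\eps^2)$ expected rank queries. The algorithms use the implicit prices from the auctions of Huang--Kobayashi~['26] and Terao~['26], but avoid evaluating all $n$ prices in every round.
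\end{abstract}

\section{Introduction}

An instance of matroid intersection consists of matroids $\M_1=(E,\cI_1)$ and $\M_2=(E,\cI_2)$ with $|E|=n$. The task is to find a largest set in $\cI_1\cap\cI_2$, and we write $r$ for its size. In the weighted problem, each element has a nonnegative integer weight and the total weight is to be maximized. We count queries to \emph{rank oracles}, which return the rank of a given set in $\M_1$ or $\M_2$.

A reduction from set disjointness shows that $\Omega(n)$ queries are necessary, even for randomized algorithms and even when $r\le1$. Auction algorithms come close to this bound for approximate solutions. We ask when it can be approached for exact solutions.

\subsection{Previous Work}

\subparagraph*{Exact Algorithms.}
The problem was solved by Edmonds~\cite{Edm70}, and faster algorithms followed; see, e.g., \cite{Fra81,Cun86,LSW15,Ngu19}. Chakrabarty--Lee--Sidford--Singla--Wong~\cite{CLSSW19} obtained $\tO(n\sqrt r)$ rank queries for the unweighted problem.\footnote{The $\tO$ notation hides factors polynomial in $\log n$. In Theorem~\ref{thm:weighted} it also hides a factor $\log\log W$.} Tu~\cite{Tu22} obtained $\tO(nr^{3/4}\log W)$ rank queries for weights up to $W$. With the weaker independence oracle, the corresponding bounds are $\tO(nr^{3/4})$, by Blikstad~\cite{Bli21}, and $\tO(nr\log W)$, by Ene--Nguyen~\cite{EN26}. In all of these bounds, $n$ is multiplied by a power of $r$.

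\subparagraph*{Approximation Algorithms.}
A $(1-\eps)$-approximation can be found with $\tO(n/\eps)$ rank queries, by~\cite{CLSSW19} without weights and by Huang--Kobayashi~\cite{HK26} with weights. For independence queries, Quanrud~\cite{Qua24} introduced adaptive sparsification, and the auctions of Blikstad--Tu~\cite{BT25}, Huang--Kobayashi~\cite{HK26} and Terao~\cite{Ter26} are nearly linear for fixed $\eps$. All of these bounds contain a term of at least $n/\eps$, so they lose a power of $r$ at the accuracy needed for an exact solution.

\subparagraph*{Bounds That Separate $n$ from $r$.}
Such bounds are known for special cases. Van den Brand et al.~\cite{vdB20} solved bipartite matching in nearly linear time on moderately dense graphs. For the union of a fixed number of matroids, Blikstad--Mukhopadhyay--Nanongkai--Tu~\cite{BMNT23} obtained $\tO(n+r^{3/2})$ rank queries. Their bound for general matroid intersection remains $\tO(n\sqrt r)$.

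\subsection{Our Result}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that always returns a maximum common independent set and uses $\tO(n+r^{5/3})$ rank queries in expectation.
\end{theorem}

\begin{theorem}\label{thm:weighted}
For weights in $\{0,\dots,W\}$ with $W\ge 4$, there is a randomized algorithm that returns a maximum-weight common independent set with probability at least $2/3$ and uses $\tO((n+r^3)\log W)$ rank queries in expectation.
\end{theorem}

\begin{theorem}\label{thm:approx}
Let $1/n\le\eps<1$. There is a randomized algorithm that returns a common independent set, which has size at least $(1-\eps)r$ with probability at least $1-n^{-2}$. It uses $\tO(n+r/\eps^2)$ rank queries in expectation.
\end{theorem}

Theorem~\ref{thm:main} is optimal up to logarithmic factors for $r\le n^{3/5}$. So is Theorem~\ref{thm:weighted} for $r\le n^{1/3}$ and polynomially bounded weights. We have not tried to reduce the logarithmic factors, which are large. We use rank queries to test whether a large set lies in a flat, and we make no claim for independence oracles.

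\subparagraph*{Overview.}
In the auctions of~\cite{HK26,Ter26}, the prices of $O(r)$ elements induce the prices of all other elements through fundamental circuits. Reading the induced prices takes $n$ queries per round. With a rank oracle we can instead guess a common price for a group of elements and pay only for the wrong guesses. This helps if the elements form few groups with similar price histories.

Such groups need not exist. Our main structural result (Section~\ref{sec:sep}) shows that the histories can always be covered by $O(r)$ small balls, apart from elements that a near-optimal base cannot afford to use in large numbers. Those elements may be checked less precisely. Section~\ref{sec:group} turns this into a data structure whose cost is $\tO(n)$ in total, rather than per round, plus terms for the rounds and for the violations it reports.

We use the structure twice. Section~\ref{sec:auction} gives an auction that needs $O(r/\eps^2)$ price updates for accuracy $\eps$, regardless of $n$. Section~\ref{sec:augment} finds $k$ augmenting paths with $\tO(n+rk)$ queries. Section~\ref{sec:proofs} derives the three theorems.

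Several standard ideas enter the proofs. Reweighting of violated constraints is due to Clarkson~\cite{Cla95} and was applied to matroid intersection by Quanrud~\cite{Qua24}. Our groups are formed by the exponential shifts of Miller--Peng--Xu~\cite{MPX13}, analyzed as in the weighted majority algorithm~\cite{LW94}, and maintained by the logarithmic method~\cite{BS80}. The bound on price updates follows the pattern of the perceptron bound~\cite{Nov62}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

We refer to~\cite{Sch03} for matroid terminology. The rank and span functions of $\M_i$ are $r_i$ and $\spn_i$. For $a\in\R^E$ and $X\subseteq E$, let $a(X):=\sum_{e\in X}a(e)$. The indicator vector of $X$ is $\one_X$. Operations on vectors are coordinatewise, $a\vee b$ is the maximum, and $x^+:=\max\{x,0\}$.

For a matroid $\M$, let $\hr_{\M}(a)$ be the maximum of $a(B)$ over the bases $B$, and let $\hr_i:=\hr_{\M_i}$. By the greedy algorithm, this value depends only on the ranks of the upper level sets of $a$.

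After $O(n)$ queries, we may assume the following.
\begin{itemize}[leftmargin=*]
\item Neither matroid has a loop, and $n\ge2$.
\item Both matroids have rank at most a known integer $\rho\ge2$ with $r\le\rho\le2r$. For this, truncate them to twice the size of a maximal common independent set.
\end{itemize}
We fix $L:=\lceil C_0\log_2 n\rceil$ for a sufficiently large constant $C_0$. In particular, $2^L$ exceeds each of the fixed polynomials in $n$ and $L$ that occur below.

\subsection{Basic Properties}

Let $\M$ be a loopless matroid and $a\in\R^E$. The \emph{closure} $\cl(a)$ assigns to $e$ the largest $x$ such that $\{f\mid a(f)\ge x\}$ spans $e$. We have $\cl(a)\ge a$ and $\hr_\M(\cl(a))=\hr_\M(a)$. If $B$ is an $a$-maximum base, then $\cl(a)$ agrees with $a$ on $B$. For $e\notin B$, it equals the minimum of $a$ over the elements of $B$ in the fundamental circuit of $e$. This is the implicit price of~\cite{HK26,Ter26}. The value and a minimizing element are found by binary search with $O(\log n)$ queries.

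If a base of a flat $F$ is known, one rank query decides whether a set $X$ lies in $F$. If it does not, $O(\log n)$ queries find an element of $X\setminus F$.

\begin{lemma}\label{lem:known}
On a ground set of size $m$, each of the following can be done deterministically.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Enlarge a common independent set by one, or show that it is maximum, with $\tO(m)$ rank queries~\cite{CLSSW19}.
\item Find a $(1-\eps)$-approximate maximum common independent set with $\tO(m/\eps)$ rank queries~\cite{CLSSW19}.
\item Find a maximum-weight common independent set with $\tO(mr^{3/4}\log W)$ rank queries~\cite{Tu22}.
\end{enumerate}
\end{lemma}

We also use Edmonds' theorem~\cite{Edm70}: the maximum size of a common independent subset of $C\subseteq E$ is $\min_{A\subseteq C}\bigl(r_1(A)+r_2(C\setminus A)\bigr)$.

\section{Separated Elements}\label{sec:sep}

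Consider vectors $a_1,\dots,a_m$ on the ground set. We regard $(a_1(e),\dots,a_m(e))$ as the price history of $e$. The next lemma says that two disjoint bases cannot both be nearly maximum for all of the vectors, unless two of their elements have similar histories.

\begin{lemma}\label{lem:two}
Let $\N$ be a matroid whose ground set $V$ is the disjoint union of two bases of size $k\ge1$. Let $a_1,\dots,a_m\in\R^V$ with $m\le2^L$. Suppose that $\sum_t(a_t(e)-a_t(f))^2\ge\Delta$ for all distinct $e,f\in V$. Then
\[
 \sum_{t=1}^m\Bigl(\hr_\N(a_t)-\frac{a_t(V)}2\Bigr)\;\ge\;\frac{k}{32}\sqrt{\frac{\Delta}{L}}.
\]
\end{lemma}

\begin{proof}
The base polytope $P$ of $\N$ is described by $x(V)=k$ and $x(Z)\le r_\N(Z)$ for $Z\subseteq V$. It contains the all-$\frac12$ vector $x^0$, so the left-hand side is nonnegative. Let $\Gamma$ be any number larger than the left-hand side. Put $p:=1-1/L\ge1/2$, and define on $P$
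\[
 d_t(x):=\frac{\hr_\N(a_t)-a_t\cdot x}{\Gamma}\ge0,\qquad
 \Psi(x):=\sum_t d_t(x)^p+\frac8k\,\|x-x^0\|_2^2 .
\]
Since $\sum_t d_t(x^0)\le1$, concavity gives $\Psi(x^0)\le m^{1/L}\le2$. Let $x$ minimize $\Psi$ on $P$. Then $\sum_td_t(x)^p\le2$ and $\|x-x^0\|_2^2\le k/4$. Hence at least $k$ of the $2k$ coordinates of $x$ are fractional.

The sets $Z$ with $x(Z)=r_\N(Z)$ are closed under union and intersection. A maximal chain of them divides $V$ into blocks. By maximality, each such $Z$ is a union of blocks. Therefore, if $\xi$ sums to zero on every block, then $x+s\xi\in P$ whenever $|s|$ is small. Moreover, $x$ has an integer sum on every block, so each fractional coordinate lies in a block of size at least two.

Let $\xi_t$ be obtained from $a_t$ by subtracting its average on each block. Summing over the blocks $K$ gives
\begin{equation}\label{eq:var}
 \sum_t\|\xi_t\|_2^2=\sum_K\frac1{|K|}\sum_{\{e,f\}\subseteq K}\sum_t\bigl(a_t(e)-a_t(f)\bigr)^2
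 \ge\sum_K\frac{|K|-1}{2}\,\Delta\ge\frac{k\Delta}4 .
\end{equation}

We now bound $\|\xi_t\|_2$ from above. Consider $\Psi$ on the line $x+s\xi_t$ near $s=0$. A function $d_j$ that vanishes at $x$ is constant on this line, because it is affine and nonnegative on both sides. The other terms $d_j^p$ are smooth and concave. Note that $a_t\cdot\xi_t=\|\xi_t\|_2^2$. Thus $d_t(x)=0$ implies $\xi_t=0$. If $d_t(x)>0$, nonnegativity of the second derivative of $\Psi$ yields
\[
 \frac{16}k\,\|\xi_t\|_2^2\;\ge\;p(1-p)\,d_t(x)^{p-2}\,\frac{\|\xi_t\|_2^4}{\Gamma^2}.
\]
In both cases, $\|\xi_t\|_2^2\le(32L\Gamma^2/k)\,d_t(x)^{2-p}$. Since $1\le(2-p)/p\le3$, we have $\sum_td_t(x)^{2-p}\le8$. Together with~\eqref{eq:var}, this gives $k\Delta/4\le256L\Gamma^2/k$. Letting $\Gamma$ decrease to the left-hand side completes the proof.
\end{proof}

From now on, let $\Delta:=2^{12}L^9$, so that $\frac1{32}\sqrt{\Delta/L}=2L^4$. For integer vectors $a_1,\dots,a_m$, the \emph{distance} $d(e,f)$ is the number of indices $t$ with $a_t(e)\ne a_t(f)$.

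\begin{lemma}\label{lem:dismiss}
Let $a_1,\dots,a_m\in\Z^E$ with $m\le2^L$, and let $U\subseteq E$. Using $2|U|$ queries and only the entries on $U$, we can divide $U$ into \emph{spared} and \emph{dismissed} elements so that the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The spared elements form at most $2\rho$ sets of diameter less than $2\Delta$.
\item If a base $B$ of $\M_1$ contains $k$ dismissed elements, then $\sum_t\bigl(\hr_1(a_t)-a_t(B)\bigr)\ge2L^4k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a:=\sum_ta_t$. Scan $U$ in non-increasing order of $a$, maintaining disjoint sets $J_1,J_2\in\cI_1$ that are initially empty. If the scanned element is at distance less than $\Delta$ from an element of $J_1\cup J_2$, spare it. Otherwise, if it can be added to $J_1$ or $J_2$, add it to one of them and spare it. In the remaining case, dismiss it. This gives~(a), and the elements of $J_1\cup J_2$ have pairwise distances at least $\Delta$.

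For~(b), let $A\ne\emptyset$ be the set of dismissed elements of $B$. It is a base of $\M_1/(B\setminus A)$. For each $x$ and $i$, the set $\{f\in J_i\mid a(f)\ge x\}$ spans $\{e\in A\mid a(e)\ge x\}$ in $\M_1$. Hence the greedy algorithm on $J_i\setminus B$ finds a base $A_i$ of $\M_1/(B\setminus A)$ with $a(A_i)\ge a(A)$. Let $\N$ be the restriction of this contraction to $A_1\cup A_2$. Every base of $\N$, together with $B\setminus A$, is a base of $\M_1$. Therefore
\[
 \sum_t\bigl(\hr_1(a_t)-a_t(B)\bigr)\ge\sum_t\hr_\N(a_t)-a(A)\ge\sum_t\hr_\N(a_t)-\frac{a(A_1\cup A_2)}2,
\]
and Lemma~\ref{lem:two} applies.
\end{proof}

\section{The Grouping Structure}\label{sec:group}

\subsection{Description}

The structure serves a calling algorithm for at most $2^L$ rounds. The caller decides before each round whether to continue.

Each element $e$ has a \emph{scale} $\sigma_e$ and a \emph{priority} $c_e$. The scale starts at a given value $\sigma_0$ and is sometimes doubled by the structure. When it reaches $2^L\sigma_0$, the element is \emph{retired} and the structure ignores it. The priority is a power of two below $2^L$. It starts at $1$, and the caller may increase it between rounds. The unretired elements with a given scale and priority form a \emph{class}. There are $L^2$ classes, and no element returns to a class that it has left.

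\paragraph*{Rounds.}
A round has three steps.
\begin{enumerate}[leftmargin=*]
\item The structure randomly partitions each class into \emph{groups}.
\item The caller specifies vectors $\ell,u\in\Z^E$. We call $v:=(\ell-u)^+$ the \emph{violation}.
\item The structure draws $\zeta$ uniformly from $[0,1)$. Within a class of scale $\sigma$, write $[x]:=\lfloor x/\sigma+\zeta\rfloor$. An unretired element $e$ is \emph{exposed} if $[\ell(e)]>[u(e)]$. The structure reports the exposed elements. It also gives each unretired element an integer \emph{label} $a(e)$ with
\begin{equation}\label{eq:label}
 \min\{[\ell(e)],[u(e)]\}\le a(e)\le[u(e)].
\end{equation}
\end{enumerate}
Note that $\Ex_\zeta[x]=x/\sigma$, and that an unretired $e$ is exposed with probability $\min\{1,v(e)/\sigma_e\}$. We require two properties of the caller.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{c:indep} Given the past, $(\ell,u)$ is independent of the partition drawn in the current round.
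\item\label{c:access} The entries of $\ell$ and $u$ belong to a known set $Q$ with $|Q|\le2^L$. For each $e$ and $x\in\R$, each of the conditions $u(e)\ge x$ and $\ell(e)<x$ either needs no query or is equivalent to membership of $e$ in a specified flat. These flats come from a list of $O(\rho)$ flats of $\M_1$ or $\M_2$ with known bases.
\end{enumerate}

\paragraph*{Buckets.}
Each class is stored in \emph{buckets} whose capacities are distinct powers of two. In a bucket, the distance $d(e,f)$ counts the rounds since its creation in which $e$ and $f$ received different labels. Define
\[
 \kappa(e,f):=\exp(-d(e,f)/\Delta),\qquad Z_e:=\sum_f\kappa(e,f),
\]
where the sum is over the current members of the bucket, including $e$. Initially all elements are waiting. Before each round, we apply the following rules until none applies.
\begin{description}
\item[(Move)] An element that has changed class leaves its bucket, if it has one. Unless it is retired, it waits in its new class.
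\item[(Evict)] A member $e$ of a bucket of capacity $m$ with $Z_e<m/(30L\rho)$ leaves the bucket and waits in the same class.
\item[(Insert)] A waiting element forms a new bucket of capacity $1$. While its class has two buckets of the same capacity, we \emph{close} both and put their members in a new bucket of twice the capacity.
\end{description}
To close a bucket, apply Lemma~\ref{lem:dismiss} to the elements that were evicted from it and still belong to its class. The vectors are the labels of the rounds since the bucket was created. Each dismissed element has its scale doubled.

\paragraph*{Groups.}
In Step~1, each member $f$ of a bucket draws a fresh exponential random variable $X_f$ of mean $1$. The \emph{center} of a member $e$ is the member $f$ minimizing $X_f/\kappa(e,f)$. Thus $f$ is the center of $e$ with probability $\kappa(e,f)/Z_e$. Members with the same center form a group.

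For a group $G$, let $c_G$ be the priority of its elements. Let $p_G$ be the largest integer $x$ with
\begin{equation}\label{eq:median}
 |\{e\in G\mid u(e)<x\}|\;\le\;|\{e\in G\mid \ell(e)\ge x\}|.
\end{equation}
Then $p_G\in Q$, and a real $x$ satisfies~\eqref{eq:median} exactly when $x\le p_G$. A position $p$ is \emph{too high} for $e$ if $[p]>[u(e)]$, and \emph{too low} if $[p]<[\ell(e)]$. Let $b_G$ be the number of elements of $G$ for which $p_G$ is too high or too low. The structure does not know $p_G$ or $b_G$.

\subsection{Query Complexity}

\begin{lemma}\label{lem:labels}
Step~3 can be implemented with $\tO\bigl(\rho+\sum_G(1+b_G)\bigr)$ queries.
\end{lemma}

\begin{proof}
To \emph{open} an element, we find $\ell(e)$ and $u(e)$ by binary search and give it the label $[u(e)]$. Each group keeps a quota $j$, initially $1$, and an interval of candidates in $Q$, initially all of $Q$.

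In one sweep, each unfinished group tries its median candidate $p$. We find and open unopened elements for which $p$ is too high or too low, until none remains or $j$ elements of one kind have been found. By~\ref{c:access}, all groups can be processed together, one flat at a time. A sweep thus costs $O(\rho)$ queries, plus $O(L)$ per opened element.

If no such element remains, the group finishes and its unopened elements receive the label $[p]$. These satisfy~\eqref{eq:label} and are not exposed. Otherwise, if $p$ was too high for $j$ elements, discard the candidates at least $p$. If it was too low for $j$ elements, discard those at most $p$. When no candidate remains, double $j$ and restore $Q$.

Once $j>b_G$, the candidate $p_G$ is never discarded. Each value of $j$ lasts $O(L)$ sweeps. Hence there are $O(L^2)$ sweeps, and $O(L(1+b_G))$ elements of $G$ are opened.
\end{proof}

\begin{lemma}\label{lem:buckets}
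If $n'$ elements have entered a class, then it has had at most $2(L+2)n'$ insertions. The capacities of all its past and present buckets sum to $O(L^2n')$. During each round it has at most $L$ buckets.
\end{lemma}

\begin{proof}
Consider any moment at which the number $I$ of insertions is below $2^L$. There are $L$ possible capacities, and at most $I/m$ buckets of capacity $m$ have been created. So the capacities sum to at most $LI$. At most $L+1$ buckets exist at a time, and at most $L$ during a round.

Suppose that a bucket of capacity $m$ has been closed. Take one of the sets in Lemma~\ref{lem:dismiss}(a), and let $e$ be its first evicted element. When $e$ was evicted, all elements of the set were members at distance less than $2\Delta$ from $e$. Hence the set has at most $\exp(2)\,m/(30L\rho)$ elements. The bucket therefore spared at most $m/(2L)$ elements. Over all buckets, this accounts for at most $I/2$ evictions.

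For any other eviction of an element $e$, the bucket existed when $e$ left the class, or it exists now if $e$ has not left. There are at most $L+1$ such evictions for each $e$. Thus $I\le n'+(L+1)n'+I/2$. In particular, $I$ never reaches $2^L-1$, and the rules terminate.
\end{proof}

\begin{proposition}\label{prop:cost}
Let $T$ be the number of rounds, let $c(E)$ be the final total priority, and let $H$ be the sum over all exposures of the priority of the exposed element. Then both the expected number of queries of the structure and $\Ex\sum_t\sum_G(1+c_Gb_G)$ are
\[
 \tO\bigl(\Ex[\rho T+c(E)+H]\bigr).
\]
Here, $G$ ranges over the groups of round $t$.
\end{proposition}

\begin{proof}
We first count the groups. The triangle inequality gives $\kappa(e,g)\ge\kappa(e,f)\kappa(f,g)$. Consequently, a center of any element is its own center. By the eviction rule, the expected number of groups in a bucket is $\sum_f1/Z_f\le30L\rho$. A round has at most $L^3$ buckets.

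Next, fix labels satisfying~\eqref{eq:label}. We claim that, for any nonempty subset $G$ of a class and any integer $k$,
\begin{equation}\label{eq:bG}
 b_G\le2\,|\{e\in G\mid a(e)\ne k\}|+2\,|\{e\in G\mid e\text{ is exposed}\}|.
\end{equation}
Write $\{x\mid[x]=[p_G]\}$ as the half-open interval $x_-\le x<x_+$. The elements for which $p_G$ is too high are those with $u(e)<x_-$, and their labels are below $[p_G]$. By~\eqref{eq:median}, at least as many elements have $\ell(e)\ge x_-$. Each of these is exposed or has a label at least $[p_G]$. Whether $k$ is below $[p_G]$ or not, the first set has size at most half of the right-hand side of~\eqref{eq:bG}. The same argument at $x_+$, where~\eqref{eq:median} is reversed, handles the elements for which $p_G$ is too low.

The labels may depend on the groups, so we draw a second, independent partition for the analysis. By~\ref{c:indep}, the expectation of $\sum_Gc_Gb_G$ is the same for both partitions. Apply~\eqref{eq:bG} to the second one, with the actual labels and with $k$ equal to the label of the center. Writing
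\[
 q_e:=\frac1{Z_e}\sum_{f:\,a(f)\ne a(e)}\kappa(e,f),
\]
we obtain $\Ex\sum_t\sum_Gc_Gb_G\le2\,\Ex\sum_t\sum_ec_eq_e+2\,\Ex H$.

Recording the new labels multiplies $Z_e$ by at most $\exp(-q_e/(2\Delta))$. While $e$ stays in one bucket, $Z_e$ never increases and lies in $[1,n]$. Hence the values $q_e$ of that period sum to at most $2\Delta\ln n$. Each element enters at most $2L$ classes, so Lemma~\ref{lem:buckets} gives $\sum_t\sum_ec_eq_e=\tO(c(E))$.

Finally, closing buckets costs at most two queries per eviction, and Lemma~\ref{lem:labels} bounds all other queries.
\end{proof}

\subsection{Error Bound}

An element with a large scale may be violated for a long time without being noticed. The next proposition shows that Lemma~\ref{lem:dismiss} pays for this. Subscripts indicate the round.

\begin{proposition}\label{prop:error}
Let $\sigma_e^*$ be the final scale of $e$. Suppose that
\begin{equation}\label{eq:V}
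 \Ex\sum_tv_t(e)\le2L\cdot\Ex\,\sigma_e^*\qquad(e\in E).
\end{equation}
Then every fixed base $B$ of $\M_1$ satisfies $\Ex\sum_t\bigl(\ell_t(B)-\hr_1(u_t)\bigr)\le2L\rho\,\sigma_0$.
\end{proposition}

\begin{proof}
Let $m_t:=\min\{\ell_t,u_t\}=\ell_t-v_t$ and $g_t:=\hr_1(u_t)-m_t(B)\ge0$.

Fix a class of scale $\sigma$, and use its rounding $[\cdot]$ on all of $E$. Extend its labels $a_t$ to the other elements by $[u_t(e)]$. Then $[m_t]\le a_t\le[u_t]$, and so
\[
 0\le\hr_1(a_t)-a_t(B)\le g_t':=\hr_1([u_t])-[m_t](B).
\]
Rounding preserves order, so a $u_t$-maximum base is $[u_t]$-maximum for every $\zeta$. It follows that $\Ex_\zeta\,g_t'=g_t/\sigma$.

A dismissal from this class increases a scale by $\sigma$. Each round lies in the lifetime of at most $L$ of its buckets. By Lemma~\ref{lem:dismiss}(b), the class increases the total scale of $B$ by at most $\sigma\sum_tg_t'/(2L^3)$. Summing over the $L^2$ classes gives
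\[
 \Ex\sum_{e\in B}\sigma_e^*\le\rho\,\sigma_0+\frac1{2L}\,\Ex\sum_tg_t.
\]
By~\eqref{eq:V}, we obtain $\Ex\sum_t(v_t(B)-g_t)\le2L\rho\,\sigma_0$. Since $v_t(B)-g_t=\ell_t(B)-\hr_1(u_t)$, this is the assertion.
\end{proof}

\section{The Auction}\label{sec:auction}

\subsection{Prices}

In this section, we add $\rho$ dummy coloops of weight zero to both matroids and truncate to rank $\rho$. Common bases now correspond to the original common independent sets. For $w\in\Z^E$, let $\opt$ be the maximum weight of a common base, and define
\[
 f_w(\theta):=\hr_1(\theta)+\hr_2(w-\theta).
\]
Clearly $f_w\ge\opt$. By Frank's weight-splitting theorem~\cite{Fra81}, equality holds for some integer vector $\theta$.

The auction receives $w,y_1,y_2\in\Z^E$ and a positive integer $D=O(Ln)$ such that $w\le y_1+y_2+D$. A \emph{box pair} is a pair of integer vectors $(\theta_1,\theta_2)$ with $y_i\le\theta_i\le y_i+D$. The \emph{cost} of a pair is $\hr_1(\theta_1)+\hr_2(\theta_2)$. The pair \emph{covers} $e$ if $\theta_1(e)+\theta_2(e)\ge w(e)$. Let $\mu(C)$ be the minimum cost of a box pair covering all elements of $C$. Note that $\mu(E)\ge\opt$.

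We maintain two \emph{price vectors} $Y_1$ and $Y_2$. Each $Y_i$ equals its closure in $\M_i$ and is stored as a maximum base with its prices. Initially $Y_i=\cl_i(y_i)$.

To \emph{raise} $e$ in $\M_i$ means to replace $Y_i$ by $\cl_i(Y_i+\one_{\{e\}})$. If $e$ is outside the stored base, we first exchange it with a cheapest base element in its fundamental circuit. Then we increase its price by one. This takes $O(\log n)$ queries and increases $\hr_i(Y_i)$ by exactly one.

\subsection{Algorithm Description}

The auction also receives an integer \emph{budget} $\gamma$. It keeps a counter $\omega$, initially zero, and \emph{rejects} as soon as $\omega>2\rho D^2$. The following operation is performed at the beginning and after each update.

\begin{description}
\item[(Normalize)] While the cost of $(Y_1,Y_2)$ exceeds $\gamma+\rho$, do the following. Subtract one from all prices in both vectors, and add $\rho$ to $\omega$. Then, for $i=1,2$, scan a fixed $y_i$-maximum base and raise in $\M_i$ each element $e$ with $Y_i(e)<y_i(e)$.
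\end{description}
The scan restores $Y_i\ge y_i$ on that base, and hence on all of $E$.

We start a grouping structure with $\sigma_0=D$ and keep all priorities equal to $1$. There are $D$ rounds, each consisting of two steps.
\begin{enumerate}[leftmargin=*]
\item Let $\pi$ be the distribution on $E$ proportional to $2^{x_e}$, where $x_e$ is the number of exposures of $e$ so far. For $j=0,1,\dots,\lceil\log_2D\rceil$, draw $2^jL$ elements from $\pi$. If a drawn element $e$ satisfies
\[
 w(e)-Y_1(e)-Y_2(e)\ge2^j+2,
\]
perform an \emph{update}: raise $e$ once in each matroid, add $2^j$ to $\omega$, normalize, and restart from $j=0$.
\item Once all values of $j$ have passed without an update, perform one round of the grouping structure with
\[
 \ell:=\max\{y_1,\,w-Y_2\},\qquad u:=\min\{Y_1,\,y_1+D\}.
\]
\end{enumerate}
If the auction does not reject, it outputs $\ell_t$ for a uniformly random round $t$. If it rejects, it outputs a set $C$ obtained by drawing $2(2\rho+1)DL$ times uniformly from the list of updated elements, counted with multiplicity. If the list is empty, then $C=\emptyset$.

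Since $Y_i\ge y_i$, both $\ell$ and $u$ lie between $y_1$ and $y_1+D$. Moreover, $v=(w-Y_1-Y_2)^+\le D$. The upper level sets of $Y_i$ are flats, so~\ref{c:access} holds. Step~1 does not use the groups, so~\ref{c:indep} holds.

\subsection{Analysis}

We first show that a feasible budget causes few updates, no matter which elements are drawn.

\begin{lemma}\label{lem:potential}
Let $(\theta_1,\theta_2)$ be a box pair of cost at most $\gamma$. At any time, $\omega\le\rho D^2+Dh$, where $h$ is the number of updates whose element is not covered by this pair.
\end{lemma}

\begin{proof}
For one matroid, omitting the index $i$, define
\[
 \Phi(Y):=\sum_{s\le0}\Bigl(\hr\bigl((Y+s)\vee\theta\bigr)-\hr(\theta)\Bigr)
 +\sum_{s\ge1}\Bigl(\hr\bigl((Y+s)\vee\theta\bigr)-\hr(Y+s)\Bigr),
\]
where $s$ ranges over the integers. All terms are nonnegative, and only finitely many are nonzero. Taking the closure of $Y$ does not change $\Phi$, because it preserves the spans of all upper level sets involved. Initially, therefore, $\Phi=\Phi(y)\le\sum_{s\ge1}\rho(D-s)^+\le\rho D^2/2$.

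Shifting the index $s$ shows that
\begin{equation}\label{eq:lower}
 \Phi(Y-1)-\Phi(Y)=\hr(\theta)-\hr(Y).
\end{equation}
Now suppose that $e$ is raised. The value $\hr((Y+s)\vee\theta)$ increases by at most one, and it is unchanged if $s<\theta(e)-Y(e)$. Each subtracted value with $s\ge1$ increases by exactly one. Hence the change of $\Phi$ is at most
\begin{equation}\label{eq:raise}
 1+Y(e)-\theta(e).
\end{equation}

Consider the sum of the two potentials, which starts at most at $\rho D^2$. By~\eqref{eq:lower}, each subtraction in (Normalize) decreases it by at least $\rho$. A raise in (Normalize) does not increase it, by~\eqref{eq:raise} and $Y_i(e)<y_i(e)\le\theta_i(e)$. The two raises of an update change it by at most $-2^j+w(e)-\theta_1(e)-\theta_2(e)$. This is at most $-2^j$ if the pair covers $e$, and at most $-2^j+D$ otherwise. The assertion follows because the potentials stay nonnegative.
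\end{proof}

\begin{lemma}\label{lem:expose}
The auction satisfies~\eqref{eq:V}, and the expected number of exposures is $O(nL)$.
\end{lemma}

\begin{proof}
If elements of violation at least $2^j+2$ have $\pi$-probability more than $2^{-j}$, then the $2^jL$ draws miss them with probability at most $\exp(-L)$. There are polynomially many such trials. If none of them misses, then at each Step~2,
\[
 \Ex_{e\sim\pi}\,v(e)\le2+\sum_j2^j\Pr_{e\sim\pi}\bigl[v(e)\ge2^j+2\bigr]\le\log_2D+4 .
\]
In a round where this bound holds, $\sum_e2^{x_e}$ grows in expectation by a factor at most $1+(\log_2D+4)/D$. Stopped before the first round where it fails, this sum has expectation $O(nD^2)$. By Markov's inequality and the choice of $L$, some element reaches $L$ exposures with probability at most $D^{-2}$. This proves the second assertion.

Fix $e$. While it is unretired, it is exposed with probability exactly $v_t(e)/\sigma_e$, as $v_t(e)\le D\le\sigma_e$. The rounds that begin with $e$ unretired and $x_e<L$ thus contribute at most $L\cdot\Ex\,\sigma_e^*$ to the left-hand side of~\eqref{eq:V}. The rounds with $x_e\ge L$ contribute at most $D^2\cdot D^{-2}\le\Ex\,\sigma_e^*$. If $e$ retires, its total violation is at most $D^2\le2^L\sigma_0=\sigma_e^*$. These three bounds give~\eqref{eq:V}.
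\end{proof}

\begin{proposition}\label{prop:auction}
The auction uses $\tO(n+\rho D^2)$ queries in expectation, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\gamma\ge\mu(E)$, it never rejects, and its output $\ell$ satisfies $f_w(\Ex\,\ell)\le\gamma+3L\rho$.
\item If $\gamma\le\opt-5L\rho$, it rejects with probability at least $1/2$.
\item Given that it rejects, $\mu(C)>\gamma$ holds with probability at least $1-2^{-L}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Initialization and evaluation of the output take $\tO(n)$ queries. The work in (Normalize) and Step~1 is $\tO(\omega)$, plus $\tO(D)$ per round. Proposition~\ref{prop:cost} and Lemma~\ref{lem:expose} bound the cost of Step~2 by $\tO(n+\rho D)$ in total.

In each round, $u\le Y_1$ and $w-\ell\le Y_2$, and the cost of the prices is at most $\gamma+\rho$. For any fixed bases $B_1$ of $\M_1$ and $B_2$ of $\M_2$, Proposition~\ref{prop:error} therefore gives
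\begin{equation}\label{eq:avg}
 \Ex\sum_t\Bigl(\ell_t(B_1)+(w-\ell_t)(B_2)-\gamma-\rho\Bigr)\le2L\rho D,
\end{equation}
where $t$ ranges over the completed rounds.

(a) Lemma~\ref{lem:potential} with $h=0$ excludes rejection. Divide~\eqref{eq:avg} by $D$ and maximize over $B_1$ and $B_2$.

(b) Let $B_1=B_2$ be an optimal common base. Each term in~\eqref{eq:avg} is at least $4L\rho$. So the expected number of completed rounds is at most $D/2$.

(c) At rejection, Lemma~\ref{lem:potential} gives $Dh>\omega/2$ for every box pair of cost at most $\gamma$. The number of updates is at most $\omega$. Hence such a pair leaves at least a $1/(2D)$ fraction of the list uncovered, and it covers $C$ with probability at most $2^{-(2\rho+1)L}$. Replacing $\theta_i$ by $\min\{\cl_i(\theta_i),y_i+D\}$ preserves the cost and does not decrease any entry. A pair of this form is determined by two bases with their prices. There are at most $(n(D+1))^{2\rho}\le2^{2\rho L}$ of them, and a union bound completes the proof.
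\end{proof}

\begin{corollary}\label{cor:search}
Suppose that $\mu(E)=\opt$, and let $0<\eta<1/2$. Using $\tO((n+\rho D^2)\log(1/\eta))$ expected queries, we can find an integer $\gamma<\opt$ and a set $C$ of size $\tO(\rho D)$. We have $\gamma\ge\opt-5L\rho$ with probability at least $1-\eta$, and $\mu(C)>\gamma$ with probability at least $1-L2^{-L}$.
\end{corollary}

\begin{proof}
Let $\gamma_0$ be the cost of $(y_1,y_2)$. Perform a binary search with lower end $\gamma_0-1$, for which $C=\emptyset$ works, and upper end $\gamma_0+2\rho D\ge\opt$. At each tested budget, run the auction $\lceil\log_2(L/\eta)\rceil$ times. If some run rejects, move the lower end there and keep the set from the first such run. Otherwise move the upper end. After at most $L$ tests the ends are adjacent, and we return the lower one. The claims follow from Proposition~\ref{prop:auction}.
\end{proof}

\section{Finding the Remaining Augmenting Paths}\label{sec:augment}

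We return to the matroids without dummy elements.

\begin{proposition}\label{prop:augment}
Given a common independent set of size $r-k$, where $k$ need not be known, we can find a maximum one with $\tO(n+rk)$ queries in expectation.
\end{proposition}

\subsection{Algorithm Description}

Let $S$ be the current common independent set. Start a grouping structure with $\sigma_0:=n(\rho+2)$, and put $\tau:=2L\rho\,\sigma_0$. Each round searches for one augmenting path. It maintains a set $R\subseteq S$, initially empty, and the flats
\[
 F_1:=\spn_1(S\setminus R),\qquad F_2:=\spn_2(R).
\]
A round has at most $\tau$ steps. In each step we \emph{pick} at most one element, where an unretired $e$ is picked with probability $\lambda_e:=c_e/\sigma_e$. If the picked element $e$ is outside $F_1\cup F_2$, we say that it is \emph{caught}. In that case $e\notin S$, and we proceed as follows.
\begin{itemize}[leftmargin=*]
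\item If $S+e\notin\cI_2$, add to $R$ all elements of $S$ in the fundamental circuit of $e$ in $\M_2$.
\item Otherwise, enlarge $S$ by applying Lemma~\ref{lem:known}(a) to $S$ together with the elements caught in this round. This ends the round.
\end{itemize}
The enlargement succeeds. Indeed, $e\notin F_1$ means that $S+e\in\cI_1$ or that the fundamental circuit of $e$ in $\M_1$ meets $R$. By induction, all caught elements and all elements of $R$ are reachable from a source in the exchange graph of the restricted instance. The last caught element is a sink.

Let $\tau_t$ be the number of steps in round $t$. At its end, we pass the following vectors to the structure. The value $u(e)$ is the number of steps that began with $e\in F_1$, and $\ell(e)$ is the number that began with $e\notin F_2$. Afterwards, we set $c_e$ to the largest power of two not exceeding one plus the total number of catches of $e$.

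We stop after the first round that does not enlarge $S$. We then apply Lemma~\ref{lem:known}(a) to the whole instance until $S$ is maximum.

There are at most $k+1$ rounds. A catch either ends the round or enlarges $R$ and puts the caught element in $F_2$. Hence a round has at most $\rho+1$ catches, all of different elements. In particular, $c_e\le\rho+2$ and $\sum_e\lambda_e\le1$.

During a round, $F_1$ only shrinks and $F_2$ only grows. Thus, at the beginning of step $z$,
\begin{equation}\label{eq:time}
 e\in F_1\iff u(e)\ge z,\qquad e\in F_2\iff\ell(e)<z .
\end{equation}
This gives~\ref{c:access} with $Q=\{0,\dots,\tau\}$. The picks do not depend on the current groups, so~\ref{c:indep} holds as well.

\subsection{Analysis}

\begin{lemma}\label{lem:gap}
When the rounds stop, the expectation of $r-|S|$ is at most one. Moreover, $\Ex[c(E)+H]=O(n+\rho k)$ in Proposition~\ref{prop:cost}.
\end{lemma}

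\begin{proof}
By~\eqref{eq:time}, $v(e)$ counts the steps that begin with $e\notin F_1\cup F_2$. In each such step, an unretired $e$ is caught with probability $\lambda_e$. Conditioned on the earlier rounds, we therefore have
\begin{equation}\label{eq:catch}
 \lambda_e\cdot\Ex\,v(e)=\Pr[e\text{ is caught in the round}].
\end{equation}
An exposure has probability at most $v(e)/\sigma_e$, so $\Ex H$ is at most the expected number of catches. Also, $c(E)$ is at most $n$ plus the number of catches. This proves the second assertion.

An element keeps priority $2^j$ for $2^j$ catches. Hence the sum of $\sigma_e/c_e$ over its catches is at most $L\sigma_e^*$. By~\eqref{eq:catch}, its expected violation before retirement is at most $L\cdot\Ex\,\sigma_e^*$. If it retires, its total violation is at most $(\rho+1)\tau\le2^L\sigma_0=\sigma_e^*$. Thus~\eqref{eq:V} holds.

Let $B$ be a base of $\M_1$ containing a maximum common independent set. At each step, $r_1(F_1)=|S|-|R|$ and $|B\setminus F_2|\ge r-|R|$. Summing over the steps gives $\ell_t(B)-\hr_1(u_t)\ge\tau_t(r-|S_t|)\ge0$, where $S_t$ is the solution at the beginning of round $t$. The last round has $\tau=2L\rho\,\sigma_0$ steps, so Proposition~\ref{prop:error} proves the first assertion.
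\end{proof}

\subsection{Query Complexity}

There are far too many picks to test them individually. We use the groups to skip almost all of them.

\begin{proof}[Proof of Proposition~\ref{prop:augment}]
At the beginning of a round, draw all $\tau$ picks. Give each group a \emph{side} in $\{1,2\}$, initially $1$. A pick \emph{fails} if the element is outside $F_i$, where $i$ is the side of its group. Every catch is a failure. Two rank queries decide whether a stretch of picks contains a failure, so binary search finds the next failure with $O(L)$ queries.

At a failure, we process the pick and switch the side of its group. If the element still belongs to its original group, we also move it to a new singleton group with side $1$. This singleton fails at most once, since after such a failure the element lies in $F_2$ or the round ends. Updating $R$ by binary search and enlarging $S$ take $\tO(\rho)$ queries per round. It remains to count the failures of the original groups.

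Fix such a group $G$, with its membership at the beginning of the round. Call step $z$ \emph{bad} for $e\in G$ if $u(e)<z\le p_G$ or $p_G<z\le\ell(e)$. The sides alternate along the failures of $G$. A failure on side $1$ at a step $z\le p_G$ is at a bad step for the picked element, and so is a failure on side $2$ at a step $z>p_G$. Each failure removes its element from $G$. Hence the number of failures is at most two plus twice the number of elements of $G$ that are picked at one of their bad steps.

By~\eqref{eq:median} and~\eqref{eq:time}, whether a step is bad for $e$ is determined before its pick. Let $\beta_e$ be the number of bad steps for $e$. The probability that $\lceil L/\lambda_e\rceil$ bad steps pass without picking $e$ is at most $2^{-L}$. Consequently,
\begin{align*}
 \Pr[e\text{ is picked at a bad step}]
 &\le\lambda_e\,\Ex\min\{\beta_e,\lceil L/\lambda_e\rceil\}+2^{-L}\\
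 &\le2L\,c_G\,\Ex\min\{1,\beta_e/\sigma_e\}+2^{-L}.
\end{align*}
We have $\beta_e=(p_G-u(e))^++(\ell(e)-p_G)^+$. Over the choice of $\zeta$, the element $e$ is therefore counted in $b_G$ with probability at least $\frac12\min\{1,\beta_e/\sigma_e\}$. The expected total number of failures is thus $O(1+L\cdot\Ex\sum_t\sum_G(1+c_Gb_G))$.

By Proposition~\ref{prop:cost} and Lemma~\ref{lem:gap}, this quantity and the cost of the structure are $\tO(n+\rho k)$. By the same lemma, the final augmentations cost $\tO(n)$ in expectation.
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{The Unweighted Problem}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $D:=\lceil20L/\eps\rceil$. In the setting of Section~\ref{sec:auction}, give every original element weight $D$, and let $y_1=y_2=0$. Let $\nu(C)$ be the maximum size of a common independent set of original elements in $C$. Multiplying the indicator vectors of the two sets in Edmonds' theorem by $D$ gives a box pair. Hence $\mu(C)\le D\nu(C)$. In particular, $\mu(E)=\opt=Dr$.

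Apply Corollary~\ref{cor:search} with $\eta=n^{-3}$. With probability at least $1-n^{-2}$, we have
\[
 \nu(C)\ge r-5L\rho/D\ge(1-\eps/2)\,r .
\]
Run Lemma~\ref{lem:known}(b) on the original elements of $C$ with accuracy $\eps/2$. Since $|C|=\tO(r/\eps)$, the expected total cost is $\tO(n+r/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:approx} with $\eps=\rho^{-1/3}$. This costs $\tO(n+r^{5/3})$ expected queries and returns a set of size $r-k$ with $\Ex\,k=O(r^{2/3})$. Proposition~\ref{prop:augment} then finds a maximum set within the same bound.
\end{proof}

\subsection{The Weighted Problem}

We use bit scaling together with the following standard proximity property.

\begin{lemma}\label{lem:prox}
Let $w\in\Z^E$ and $\theta\in\R^E$. For $\zeta$ uniform in $[0,1)$, we have $\Ex f_w(\lfloor\theta+\zeta\rfloor)=f_w(\theta)$. Moreover, $f_w$ has an integer minimizer within $\ell_\infty$-distance $f_w(\theta)-\opt+1$ of $\theta$.
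\end{lemma}

\begin{proof}
The vectors $\lfloor\theta+\zeta\rfloor$ and $w-\lfloor\theta+\zeta\rfloor=\lceil w-\theta-\zeta\rceil$ are order-preserving, unbiased roundings of $\theta$ and $w-\theta$. This gives the identity. In particular, within distance one of any vector there is an integer vector of no larger value.

If an integer vector is not a minimizer, move it slightly toward one. The value decreases by convexity. Rounding gives an integer vector of smaller value that differs from the original by at most one in each coordinate. The values are integers, so at most $f_w(\theta)-\opt$ such steps are needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Work in the setting of Section~\ref{sec:auction}. Let $D:=80L\rho$, and let $P$ be the least power of two with $P\ge16\rho D$. We reveal the bits of $Pw$ from the most significant one, in $O(\log(nW))$ phases. For the current integer weights $w'$, we maintain an integer vector $z$ within $\ell_\infty$-distance $D/2$ of an integer minimizer of $f_{w'}$. Initially $w'=z=0$.

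\emph{One phase.}
Let $\opt'$ be the optimum for $w'$. Put $y_1:=z-D/2$ and $y_2:=w'-y_1-D$. The invariant gives $\mu(E)=\opt'$. Obtain $\gamma$ from Corollary~\ref{cor:search}, and run the auction with budget $\gamma+5L\rho$. If the search succeeded, this budget lies in $[\opt',\opt'+5L\rho]$. By Proposition~\ref{prop:auction}(a) and Lemma~\ref{lem:prox}, some integer minimizer $\theta$ is within distance $8L\rho+1$ of $\Ex\,\ell$.

Each coordinate of the output lies in an interval of length $D$. By Hoeffding's inequality, the average $\bar\ell$ of $O(\log(n/\eta))$ independent outputs is within distance $D/8$ of $\Ex\,\ell$ with probability at least $1-\eta$.

Let $w''$ be the next weight vector, so that $0\le w''-2w'\le1$. Then $f_{w''}(2\theta)\le2\opt'+\rho$, while the new optimum is at least $2\opt'$. By Lemma~\ref{lem:prox}, the vector $z:=\lfloor2\bar\ell\rfloor$ is within distance
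\[
 1+D/4+2(8L\rho+1)+(\rho+1)\le D/2
\]
of an integer minimizer of $f_{w''}$. We choose $\eta=\Theta(1/\log(nW))$ so that all phases succeed with probability at least $15/16$.

\emph{An optimal weight splitting.}
At the end, $w'=Pw$. The function $f_{w'}$ is $2\rho$-Lipschitz in $\ell_\infty$, so $f_w(z/P)\le\opt+\rho D/P\le\opt+1/16$. By Lemma~\ref{lem:prox} and Markov's inequality, $\theta^*:=\lfloor z/P+\zeta\rfloor$ minimizes $f_w$ with probability at least $15/16$.

\emph{An optimal base.}
Apply Corollary~\ref{cor:search} once more, with weights $Dw$ and with $y_1:=D\theta^*$ and $y_2:=D(w-\theta^*-1)$. The pair $(y_1,y_2+D)$ shows that $\mu(E)=D\cdot\opt$. With probability at least $15/16$, we obtain a set $C$ of size $\tO(\rho^2)$ with
\[
 \mu(C)>D\cdot\opt-5L\rho>D(\opt-1).
\]

Let $\N_1$ be the matroid of $\theta^*$-maximum bases of $\M_1$, and let $\N_2$ be the matroid of $(w-\theta^*)$-maximum bases of $\M_2$. Since $\theta^*$ is integral, the greedy algorithm with ties broken in favor of a set $A$ shows that $\hr_1(\theta^*+\one_A)=\hr_1(\theta^*)+r_{\N_1}(A)$. The same holds for $\N_2$. For $A\subseteq C$, the box pair $(y_1+D\one_A,\;y_2+D\one_{C\setminus A})$ covers $C$ and has cost
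\[
 D\bigl(\opt-\rho+r_{\N_1}(A)+r_{\N_2}(C\setminus A)\bigr).
\]
Hence $r_{\N_1}(A)+r_{\N_2}(C\setminus A)\ge\rho$ for every $A\subseteq C$. By Edmonds' theorem, $C$ contains a common base of $\N_1$ and $\N_2$, and its weight is $f_w(\theta^*)=\opt$. Lemma~\ref{lem:known}(c), applied to the original elements of $C$, finds an optimal solution with $\tO(\rho^{11/4}\log W)$ queries.

The total failure probability is at most $3/16$. The algorithm runs the auction $\tO(\log W)$ times, each at an expected cost of $\tO(n+\rho D^2)=\tO(n+r^3)$.
\end{proof}

\end{document}
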